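# A Short Proof of Global Convergence for the Sequential Truncated QP Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sequential quadratic programming (SQP) solves a constrained optimization problem through a sequence of quadratic subproblems. When these are large, it is natural to stop the inner solver early. Dembo and Tulowitzki [5] and Fontecilla [6] studied the local behavior of such truncated methods, and Byrd, Curtis and Nocedal [4] later gave a globally convergent one for equality constraints. Building on Han [8], Yabe, Yamaki and Takahashi [14] proposed a sequential truncated QP (STQP) method for both equality and inequality constraints. Their main theorem [14, Theorem 2] says that its search directions tend to zero.

The proof in [14] uses four lemmas. They estimate the slope of the objective, bound the directional derivative of the merit function through three active index sets, show that the line search terminates, and bound the step sizes from below by Taylor expansions. The usual analysis of line search SQP has the same plan; see [7, Section 2] for a recent account.

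The shortest alternative known to us is the convex model argument of Burke [2] and Burke and Engle [3, Theorem 4.1]. Adapted to the STQP method, the version in [3] has six parts: an estimate of the model decrease, a convexity inequality for the model, a quadratic bound on the model error, a bound on the directions, a lower bound on the step sizes, and a summation.

In this paper, we prove the theorem from one algebraic identity, the scalar mean value theorem and a summation. The identity exchanges a step in the variables for a step in the multipliers, and it does the work of the first two parts above. It shows that a long direction is never rejected at a nearby trial point. Since the steps actually taken tend to zero, so do the directions. The proof needs no directional derivative, active set, convex model or second derivative. It also needs neither a bound on the directions nor a lower bound on the step sizes.

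As in [14], we assume solvable subproblems, a compact level set, uniformly positive definite matrices, a penalty parameter that dominates the multipliers, and small tolerances. The remaining hypotheses are weakened: continuous first derivatives suffice, the matrices need no upper bound, and the tolerances may be larger. An upper bound on the matrices is used only to show that accumulation points are Karush-Kuhn-Tucker (K-K-T) points.

The tools are classical. Writing a finite maximum as a maximum over multipliers is standard in minimax optimization [11]. Examining the last rejected trial step is the usual way to analyze Armijo's rule [1], and the use of uniform continuity in place of a Lipschitz constant can be found in Ortega and Rheinboldt [10], Salzo [12], and Malitsky and Ochs [9]. Some SQP algorithms move the multipliers together with the variables [13], whereas here they move only inside the proof. Our contribution is the combination of these tools in (12) and (15) below.

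We consider the problem

**(NLP)**
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,$$

with $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^l$. We stack the constraints as $c=(g,h)$ and the multipliers as $y=(\lambda,\mu)$, and write the Lagrangian as
$$L(x,y)=f(x)+y^Tc(x).$$
Here $\nabla g$, $\nabla h$ and $\nabla c$ are Jacobian matrices, and $\nabla L(x,y)=\nabla f(x)+\nabla c(x)^Ty$ is the gradient in $x$. The Euclidean norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$.

## 2 Sequential Truncated QP Method

We recall the method of [14]. Given an iterate $x^k$ and a matrix $B_k$, a direction $d$ and a multiplier $y=(\lambda,\mu)$ are accepted as a truncated solution of the QP subproblem if

$$\|B_kd+\nabla L(x^k,y)\|\le\varepsilon_1\|d\|,\tag{1}$$
$$|\lambda^T(g(x^k)+\nabla g(x^k)d)|\le\varepsilon_2\|d\|^2,\tag{2}$$
$$|\mu^T(h(x^k)+\nabla h(x^k)d)|\le\varepsilon_3\|d\|^2,\tag{3}$$
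$$|h_j(x^k)+\nabla h_j(x^k)^Td|\le\varepsilon_4\|d\|^2,\quad j=1,\dots,l,\tag{4}$$
$$g(x^k)+\nabla g(x^k)d\le0,\tag{5}$$
$$\lambda\ge0.\tag{6}$$

Progress is measured by the merit function
$$\theta_r(x)=f(x)+rp(x),\qquad p(x)=\max(0,g_1(x),\dots,g_m(x),|h_1(x)|,\dots,|h_l(x)|).\tag{7}$$

**(STQP method)**

**Step 0.** Fix $x^1$, a symmetric positive definite matrix $B_1$, tolerances $\varepsilon_1,\dots,\varepsilon_4\ge0$, and parameters $r>0$ and $\nu,\tau\in(0,1)$. Let $k=1$.

**Step 1.** Compute $d^k$ and $y^{k+1}=(\lambda^{k+1},\mu^{k+1})$ that satisfy (1)–(6).

**Step 2.** Stop if $(x^k,y^{k+1})$ is a K-K-T point of Problem NLP.

**Step 3.** Let $\alpha_k$ be the first of the trial values $t=1,\tau,\tau^2,\dots$ for which
$$\theta_r(x^k+td^k)\le\theta_r(x^k)-\nu t\,(d^k)^TB_kd^k.\tag{8}$$

**Step 4.** Put $x^{k+1}=x^k+\alpha_kd^k$, choose a symmetric positive definite $B_{k+1}$, increase $k$ by one and return to Step 1.

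## 3 Global Convergence

We make the following assumptions.

**(A1)** $f$, $g$ and $h$ are continuously differentiable.

**(A2)** Step 1 can be carried out whenever it is reached.

**(A3)** The set $\Omega=\{x\in R^n\mid\theta_r(x)\le\theta_r(x^1)\}$ is compact.

**(A4)** For some $M_1>0$, we have $v^TB_kv\ge M_1\|v\|^2$ for all $v$ and $k$.

**(A5)** $\|y^{k+1}\|_1\le r$ for all $k$.

**(A6)** With $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3+r\varepsilon_4$, the number $\gamma=(1-\nu)M_1-\varepsilon$ is positive.

Each is implied by the assumption with the same label in [14]. That paper requires in addition that the functions be twice continuously differentiable, that $\{B_k\}$ be bounded, and that $\nu<1/2$ and $\varepsilon<(1/2-\nu)M_1$.

We first record the case of a zero direction, as in [14].

**Theorem 1** *If $d^k=0$, then $(x^k,y^{k+1})$ is a K-K-T point of Problem NLP.*

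**Proof.** For $d=0$, conditions (1), (2) and (4)–(6) are the K-K-T conditions. ∎

Next, consider the compact convex set
$$Y=\{y=(\lambda,\mu)\mid\lambda\ge0,\ \|y\|_1\le r\},$$
which contains every $y^{k+1}$ by (6) and (A5). For $y\in Y$ we have $y^Tc(x)\le rp(x)$, with equality for a suitable $y\in Y$ having at most one nonzero entry. Hence
$$\theta_r(x)=\max_{y\in Y}L(x,y).\tag{9}$$

For $s\ge0$, let
$$\omega(s)=\max\{\,\|\nabla L(u,y)-\nabla L(x,y)\|\ \mid\ x\in\Omega,\ \|u-x\|\le s,\ y\in Y\,\}.$$
By (A1) and (A3), $\nabla L$ is uniformly continuous on the compact set $\{u\mid\operatorname{dist}(u,\Omega)\le1\}\times Y$. Therefore $\omega(s)\to0$ as $s\to0$.

The following lemma bounds the direction in terms of any rejected trial step.

**Lemma 1** *Assume (A1)–(A6). If $x^k\in\Omega$ and $t\in(0,1]$ violates (8), then*
$$\gamma\|d^k\|<\omega(t\|d^k\|).\tag{10}$$

**Proof.** Write $x,d,B,\bar y$ for $x^k,d^k,B_k,y^{k+1}$, and put $w=c(x)+\nabla c(x)d$. By (9), there is $y\in Y$ with $\theta_r(x+td)=L(x+td,y)$. The mean value theorem for $L(\cdot,y)$ gives
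$$\theta_r(x+td)\le L(x,y)+t\nabla L(x,y)^Td+t\|d\|\,\omega(t\|d\|).\tag{11}$$
Since $L$ and $\nabla L$ are affine in the multiplier, we have the identity
$$L(x,y)+t\nabla L(x,y)^Td=L\bigl(x,(1-t)y+t\bar y\bigr)+t\nabla L(x,\bar y)^Td+t(y-\bar y)^Tw.\tag{12}$$
The three terms on the right are bounded as follows:
$$\begin{aligned}
L\bigl(x,(1-t)y+t\bar y\bigr)&\le\theta_r(x)&&\text{by (9) and the convexity of }Y,\\
\nabla L(x,\bar y)^Td&\le-d^TBd+\varepsilon_1\|d\|^2&&\text{by (1)},\\
y^Tw-\bar y^Tw&\le r\varepsilon_4\|d\|^2+(\varepsilon_2+\varepsilon_3)\|d\|^2&&\text{by (2)–(5) and }y\in Y.
\end{aligned}$$
Thus (11) becomes
$$\theta_r(x+td)\le\theta_r(x)-t\,d^TBd+t\varepsilon\|d\|^2+t\|d\|\,\omega(t\|d\|).\tag{13}$$
The left side exceeds $\theta_r(x)-\nu t\,d^TBd$, because (8) is violated. Together with (A4), this gives
$$\gamma\|d\|^2\le(1-\nu)d^TBd-\varepsilon\|d\|^2<\|d\|\,\omega(t\|d\|),$$
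and (10) follows. ∎

We can now prove the main theorem.

**Theorem 2** *Assume (A1)–(A6). Then every line search ends after finitely many trials, and every iterate lies in $\Omega$. Either the method stops at a K-K-T point, or*
$$\lim_{k\to\infty}\|d^k\|=0.$$

**Proof.** Suppose that $x^k\in\Omega$, as is true for $k=1$, and that Step 3 is reached. Then $d^k\ne0$ by Theorem 1, so (10) is false for all small $t$, and the line search ends. Let $s_k=\alpha_k\|d^k\|$ be the length of the step taken. By (8), (A4) and $\alpha_k\le1$,
$$\nu M_1s_k^2\le\theta_r(x^k)-\theta_r(x^{k+1}).\tag{14}$$
In particular $x^{k+1}\in\Omega$, and the first assertion follows by induction.

Suppose that the method never stops. Since $\theta_r$ is bounded below on $\Omega$, summing (14) gives $\sum_ks_k^2<\infty$, so $s_k\to0$. For each $k$, either $\alpha_k=1$ or the trial value $\alpha_k/\tau$ was rejected. Hence, by Lemma 1,
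$$\|d^k\|\le\max\{\,s_k,\ \omega(s_k/\tau)/\gamma\,\}\longrightarrow0.\tag{15}$$
∎

This completes the proof of the theorem of [14]. Its consequences for Problem NLP follow by passing to the limit.

**Corollary 1** *Assume (A1)–(A6), and suppose that the method does not stop and that $\{B_k\}$ is bounded. Then every accumulation point $x^*$ of $\{x^k\}$ is a K-K-T point. If $f$ and the $g_i$ are also convex and $h$ is affine, then $x^*$ solves Problem NLP.*

**Proof.** Take a subsequence along which $x^k\to x^*$ and $y^{k+1}\to y^*\in Y$. Since $d^k\to0$ and $B_kd^k\to0$, the limits of (1), (2) and (4)–(6) are the K-K-T conditions for $(x^*,y^*)$. In the convex case, $x^*$ minimizes the convex function $L(\cdot,y^*)$. Hence every feasible $x$ satisfies $f(x)\ge L(x,y^*)\ge L(x^*,y^*)=f(x^*)$. ∎

Convexity of $h$ would not suffice for the last step. For example, $x=1$ is a nonoptimal K-K-T point for minimizing $x$ subject to $x^2-1=0$.

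The proof in [14] also yields a positive lower bound on the step sizes and the square summability of the directions. We did not need these facts, but both are easily recovered, with a different constant.

**Corollary 2** *Assume (A1)–(A6), and suppose that the method does not stop and that $f$, $g$ and $h$ are twice continuously differentiable. Then $\inf_k\alpha_k>0$ and $\sum_k\|d^k\|^2<\infty$.*

**Proof.** Let $S=\operatorname{diam}(\Omega)/\tau$, so that $s_k/\tau\le S$ for all $k$. Let $K>0$ bound $\|\nabla^2_{xx}L(u,y)\|$ for $\operatorname{dist}(u,\Omega)\le S$ and $y\in Y$. Then $\omega(s)\le Ks$ for $0\le s\le S$. If $\alpha_k<1$, Lemma 1 gives $\gamma\|d^k\|<K\alpha_k\|d^k\|/\tau$. Thus $\alpha_k\ge\min\{1,\tau\gamma/K\}$ for all $k$, and the second assertion follows from $\sum_ks_k^2<\infty$. ∎

We close with two remarks on the tolerances. First, condition (3) is described as redundant in [14], and Theorem 2 covers the method with (3) omitted as well. Indeed, (4) and (A5) imply (3) with $\varepsilon_3=r\varepsilon_4$, and the tolerance assumption of [14] then gives
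$$\varepsilon_1+\varepsilon_2+2r\varepsilon_4<(1-2\nu)M_1<(1-\nu)M_1,$$
which is (A6).

Second, Theorem 2 fails if $\gamma=0$ is allowed. Take $n=1$, no constraints, $f(x)=x^2/2$, $x^1=1$, $B_1=M_1=1$, $\varepsilon_1=1-\nu$ and $\varepsilon_2=\varepsilon_3=\varepsilon_4=0$. The direction $d=-1/\nu$ satisfies (1), but
$$f(1+td)-f(1)=-\nu td^2+\tfrac12t^2d^2>-\nu td^2\qquad\text{for all }t>0,$$
so the line search never ends.
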